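\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\calL}{\mathcal{L}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\barP}{\bar{P}}
\newcommand{\barQ}{\bar{Q}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof that Time-Division is Optimal for Covert
Communication over Some Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter sends private messages to two receivers over a discrete
memoryless broadcast channel, and must hide the transmission from a warden.
Assume a long secret key, a non-redundant no-input symbol, and the usual
absolute continuity conditions. Tan and Lee proved that time-division is then
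optimal whenever the two mutual informations, normalized by the covert
capacities, are ordered in favor of the weaker receiver. We give a short,
self-contained proof of their theorem in full generality. A four-line
induction shows that the assumed ordering also holds for blocks of channel
uses. Both messages can then be charged to the weaker receiver, and a
single-user estimate finishes the converse. No single-letter outer bound or
concave envelope is needed, and all finite input alphabets are treated at once.
The same argument gives the covert capacity region for any number of receivers
that are ordered in this way.
\end{abstract}

\section{Introduction}\label{sec:intro}

In covert communication, a message must reach its destination while a warden
remains unable to tell whether anything was sent. Typically, only
$\Theta(\sqrt n)$ nats can be conveyed in $n$ channel uses~\cite{Bash}. For a
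discrete memoryless channel, the best constant in this square root law is
called the covert capacity. It was found by Bloch~\cite{Bloch} and by Wang,
Wornell and Zheng~\cite{WWZ}.

Tan and Lee~\cite{TanLee} studied a broadcast channel (BC) with two legitimate
receivers and a warden. Their main theorem~\cite[Theorem~2]{TanLee} says that,
under a single-letter condition on the BC (Condition~\ref{cond} below), nothing
is gained over serving the receivers one after the other. The purpose of this
paper is to give a simpler proof of that theorem.

\subsection{Related Work}\label{sec:related}

The converse in~\cite{TanLee} starts from El Gamal's outer
bound~\cite{ElGamal79}, which is derived with the Csisz\'ar sum identity and
auxiliary random variables made of past and future outputs. A weighted sum of
its inequalities is rewritten as an upper concave envelope. This expression is
then estimated over low-weight inputs using expansions from~\cite{Bloch}, first
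for binary and then for general alphabets. Steinberg and Wigger~\cite{SW1}
recently found the covert capacity region of degraded BCs. They showed that
time-division can be suboptimal, and rederived the theorem of Tan and Lee for
degraded BCs from their formula. In~\cite{SW2}, they developed a covert version
of Marton's inner bound.

Without a warden, Beigi~\cite{Beigi} showed that time-division is optimal under
the analogue of Condition~\ref{cond} for ordinary capacities. He first invokes
the UV outer bound~\cite{NairElGamal}, and then applies the condition and the
chain rule to the resulting single-letter expression. Our
step~\eqref{eqn:charge} is the $n$-letter counterpart of this last computation.

The two lemmas that we use are known in substance. For $\theta=1$,
Lemma~\ref{lem:block} is the classical fact that the more capable ordering of
K\"orner and Marton~\cite{KM} is preserved under
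products~\cite[Problem~6.18]{CK}. For general $\theta$, it is implied by the
subadditivity of concave envelopes established by Geng and
Nair~\cite{GengNair}. Our induction uses the same exchange of conditioning as
their argument, which is a two-letter form of the Csisz\'ar sum identity.
Lemma~\ref{lem:budget} is a condensed form of the single-user converse
in~\cite{WWZ}. We prove both lemmas from scratch.

\subsection{Main Contribution}

The converses in~\cite{TanLee,SW1,Beigi} reduce the code to a single letter so
that the single-letter hypothesis can be applied. We go in the opposite
direction and extend the hypothesis to $n$ letters. This is an easier task,
since it involves no messages, key, decoders or warden. Once it is done, the
broadcast part of the converse is one application of the chain rule.

This step can also be repeated. Tan and Lee asked what happens with more than
two receivers, and noted that their outer bound is the obstacle to an
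extension~\cite[Sec.~VII]{TanLee}. Theorem~\ref{thm:many} shows that
time-division remains optimal when each consecutive pair of receivers satisfies
their assumptions.

\subsection{Intuition Behind the Proof}

Let $L_1^*\ge L_2^*$ be the two covert capacities and let $\delta$ be the
covertness parameter. Receiver~2 can learn at most about $L_2^*\sqrt{n\delta}$
nats about the codeword. Think of this as a budget. Its own message, which
takes $M_{2n}$ values, uses $\log M_{2n}$ nats of the budget.
Condition~\ref{cond} says that for each nat that reaches receiver~1, at least
$L_2^*/L_1^*$ nats reach receiver~2, whether it wants them or not. The other
message therefore uses a further $(L_2^*/L_1^*)\log M_{1n}$ nats. Staying within
the budget is exactly the inequality that defines the time-division region.

\subsection{Paper Outline}

Section~\ref{sec:formulation} describes the model and
Section~\ref{sec:results} states the results. The two-receiver theorem is
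proved in Section~\ref{sec:proof}, and its extension in
Section~\ref{sec:proof_many}. Section~\ref{sec:concl} concludes. The appendix
reproves the standard single-user coding theorem, so that only textbook facts
are taken for granted.

\subsection{Notation}

All alphabets are finite and logarithms are natural.\footnote{A change of base
multiplies all throughputs and covert capacities by the same constant, so it
does not affect Theorems~\ref{thm:main} and~\ref{thm:many}.} We write
$X^n=(X_1,\ldots,X_n)$, and $Q^{\times n}$ for a product distribution. Relative
entropy is denoted by $D(Q\|R)$ and absolute continuity by $Q\ll R$. For $R$ of
full support, let $\chi_2(Q\|R):=\sum_z (Q(z)-R(z))^2/R(z)$. Since
$t\log t-t+1=(1+o(1))(t-1)^2/2$ as $t\to1$, setting $t=Q(z)/R(z)$ and averaging
over $R$ gives the familiar relation
\begin{equation}
D(Q\|R)=(1+o(1))\,\tfrac12\chi_2(Q\|R)\qquad\text{as } Q\to R.
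\label{eqn:local}
\end{equation}

\section{Problem Formulation}\label{sec:formulation}

The model is that of~\cite{TanLee}. A memoryless channel $P_{Y_1,Y_2,Z|X}$ has
input alphabet $\calX=\{0,1,\ldots,K\}$, where $0$ is the no-input symbol.
Receiver $j$ observes $Y_j$ and the warden observes $Z$. Put
$Q_x:=P_{Z|X}(\cdot|x)$. As in~\cite{TanLee}, we assume throughout that $Q_0$
has full support and that $0$ is {\em not redundant}, meaning that $Q_0$ is not
a mixture of $Q_1,\ldots,Q_K$.

\begin{definition}\label{def:code}
Let the messages $W_1,W_2$ and the key $S$ be independent, with $W_j$ uniform
on $\{1,\ldots,M_{jn}\}$ and $S$ uniform on a finite set of unrestricted size.
An {\em $(n,M_{1n},M_{2n},\eps,\delta)$-code} is an encoder $X^n=f(W_1,W_2,S)$
together with decoders $\hat W_j=\varphi_j(Y_j^n,S)$ for which
\begin{equation}
\Pr(\hat W_j\ne W_j\text{ for some }j)\le\eps
\qquad\text{and}\qquad
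D(P_{Z^n}\|Q_0^{\times n})\le\delta .
\end{equation}
\end{definition}

\begin{definition}\label{def:region}
A pair $(L_1,L_2)\in\bbR_+^2$ is {\em $(\eps,\delta)$-achievable} if some
sequence of $(n,M_{1n},M_{2n},\eps_n,\delta)$-codes has
\begin{equation}
\limsup_{n\to\infty}\eps_n\le\eps
\qquad\text{and}\qquad
\liminf_{n\to\infty}\frac{\log M_{jn}}{\sqrt{n\delta}}\ge L_j
\quad\text{for each } j.
\end{equation}
Let $\calL_{\eps,\delta}$ be the closure of the set of such pairs. The {\em
$\delta$-covert capacity region} is
$\calL_\delta:=\bigcap_{0<\eps<1}\calL_{\eps,\delta}$.
\end{definition}

The same definitions apply to any number of receivers, with one message and one
decoder for each.

Consider a single receiver $Y$, and put $V_x:=P_{Y|X}(\cdot|x)$ and
$d(x):=D(V_x\|V_0)$. We call the receiver {\em absolutely continuous} if
$V_x\ll V_0$ for every $x$. Its {\em covert capacity} is then
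\begin{equation}
L^*:=\max_{\bp}\frac{\sum_{k=1}^K p_k\,d(k)}
{\sqrt{\frac12\chi_2\big(\sum_{k=1}^K p_kQ_k\,\big\|\,Q_0\big)}},
\label{eqn:Lstar}
\end{equation}
where $\bp$ ranges over probability vectors on $\{1,\ldots,K\}$. The
denominator never vanishes because $0$ is not redundant, so the maximum is
finite and attained.

\begin{theorem}[Direct part of the single-user theorem~\cite{Bloch,WWZ}]
\label{thm:p2p}
For an absolutely continuous receiver, any $\delta>0$ and any $0<L<L^*$, there
is a sequence of $(n,M_n,\eps_n,\delta)$-codes with $\eps_n\to0$ and
$\log M_n\ge L\sqrt{n\delta}$ for all large $n$.
\end{theorem}

A proof is included in the appendix. Theorem~\ref{thm:p2p} plays no part in the
converse.

\section{Main Results}\label{sec:results}

\subsection{The Condition on BCs}

Let $L_j^*$ be the covert capacity of receiver $j$.

\begin{condition}\label{cond}
The receivers can be labeled so that $L_1^*\ge L_2^*>0$ and
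\begin{equation}
\frac{I(X;Y_1)}{L_1^*}\le\frac{I(X;Y_2)}{L_2^*}\qquad\text{for every }P_X.
\label{eqn:cond}
\end{equation}
\end{condition}

In~\cite{TanLee}, the condition is written as
$\max_{P_X}I(X;Y_1)/I(X;Y_2)\le L_1^*/L_2^*$. This implies~\eqref{eqn:cond}
however one interprets $0/0$. Indeed, $I(X;Y_2)>0$ whenever $P_X$ has full
support, and both sides of~\eqref{eqn:cond} are continuous in $P_X$. Positivity
of the covert capacities is implicit in~\cite{TanLee}, where they appear as
denominators.\footnote{If $L_j^*=0$, then $Y_j$ is independent of the input and
Fano's inequality forces $L_j=0$. What remains is a single-user problem, which
is settled by Theorem~\ref{thm:p2p}, Lemma~\ref{lem:budget} and Fano's
inequality.}

\subsection{Optimality of Time-Division}

\begin{theorem}[Tan and Lee~{\cite[Theorem~2]{TanLee}}]\label{thm:main}
In the model of Section~\ref{sec:formulation}, suppose that both receivers are
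absolutely continuous and that Condition~\ref{cond} holds. Then, for every
$\delta>0$,
\begin{equation}
\calL_\delta=\left\{(L_1,L_2)\in\bbR_+^2:
\frac{L_1}{L_1^*}+\frac{L_2}{L_2^*}\le1\right\}.
\label{eqn:region}
\end{equation}
\end{theorem}

\subsection{More Than Two Receivers}

\begin{theorem}\label{thm:many}
In the model of Section~\ref{sec:formulation} with $N$ absolutely continuous
receivers, suppose that $L_1^*\ge\cdots\ge L_N^*>0$ and
\begin{equation}
\frac{I(X;Y_1)}{L_1^*}\le\cdots\le\frac{I(X;Y_N)}{L_N^*}
\qquad\text{for every }P_X.
\label{eqn:chain}
\end{equation}
Then, for every $\delta>0$,
\begin{equation}
\calL_\delta=\bigg\{(L_1,\ldots,L_N)\in\bbR_+^N:
\sum_{j=1}^N\frac{L_j}{L_j^*}\le1\bigg\}.
\end{equation}
\end{theorem}

Tan and Lee stated this region for successively degraded binary symmetric and
Gaussian channels~\cite[Sec.~III-D]{TanLee}. Theorem~\ref{thm:many} concerns
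finite alphabets and does not assume degradedness. We do not revisit the
separate results of~\cite{TanLee} on Gaussian channels and on the length of the
key.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Preliminaries}

The first lemma extends Condition~\ref{cond} from one letter to $n$ letters.

\begin{lemma}\label{lem:block}
Let $P_{A,B|X}$ be a memoryless BC and let $0\le\theta\le1$. If
$\theta I(X;A)\le I(X;B)$ for every $P_X$, then
$\theta I(X^n;A^n)\le I(X^n;B^n)$ for every $n$ and every $P_{X^n}$.
\end{lemma}

\begin{IEEEproof}
We use induction on $n$. The case $n=1$ is the hypothesis. For $n\ge2$,
\begin{align}
\theta I(X^n;A^n)
&=\theta I(X^n;A_n)+\theta I(X^n;A^{n-1}|A_n)\nonumber\\
&\le\theta I(X^n;A_n)+I(X^n;B^{n-1}|A_n)\label{eqn:a}\\
&\le\theta I(X^n;A_n|B^{n-1})+I(X^n;B^{n-1})\label{eqn:b}\\
&\le I(X^n;B_n|B^{n-1})+I(X^n;B^{n-1})=I(X^n;B^n).\label{eqn:c}
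\end{align}
To justify these steps, note that conditioning on the outputs at some times
changes only the input distribution. The outputs at the other times are still
produced from their own inputs by the same channel. Thus~\eqref{eqn:a} is the
case $n-1$ applied to $P_{X^{n-1}|A_n=a}$ and averaged over $a$.
Likewise,~\eqref{eqn:c} is the case $n=1$ applied to $P_{X_n|B^{n-1}=b}$ and
averaged over $b$.

For~\eqref{eqn:b}, let $c:=I(A_n;B^{n-1})$. Since $A_n$ and $B^{n-1}$ are
independent given $X^n$,
\[
I(X^n;B^{n-1}|A_n)=I(X^n;B^{n-1})-c
\qquad\text{and}\qquad
I(X^n;A_n|B^{n-1})=I(X^n;A_n)-c.
\]
Hence line~\eqref{eqn:b} exceeds line~\eqref{eqn:a} by $(1-\theta)c\ge0$.
\end{IEEEproof}

The second lemma bounds what one receiver can learn about a covert input.

\begin{lemma}\label{lem:budget}
Let $Y$ be an absolutely continuous receiver with covert capacity $L^*$, and
fix $\delta>0$. For any sequence of input distributions $P_{X^n}$ with
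$D(P_{Z^n}\|Q_0^{\times n})\le\delta$,
\[
I(X^n;Y^n)\le(1+o(1))\,L^*\sqrt{n\delta}.
\]
\end{lemma}

\begin{IEEEproof}
Let $\barP:=\frac1n\sum_iP_{X_i}$ and $\barQ:=\frac1n\sum_iP_{Z_i}$. Write
$\barP(k)=\alpha p_k$ for $k\ge1$, where $\alpha\ge0$ and $\bp$ is a
probability vector. Then
\begin{equation}
I(X^n;Y^n)\le I(X^n;Y^n)+D(P_{Y^n}\|V_0^{\times n})
=\sum_{i=1}^n\bbE[d(X_i)]
=n\alpha\sum_{k=1}^Kp_k\,d(k)
\le nL^*\sqrt{\tfrac12\chi_2(\barQ\|Q_0)}.
\label{eqn:chi}
\end{equation}
The last step is the definition~\eqref{eqn:Lstar}, because
$\chi_2(\barQ\|Q_0)=\alpha^2\chi_2(\sum_kp_kQ_k\|Q_0)$. On the warden's side,
\[
\delta\ge D(P_{Z^n}\|Q_0^{\times n})
=D(P_{Z^n}\|\barQ^{\times n})+nD(\barQ\|Q_0)\ge nD(\barQ\|Q_0).
\]
So $\barQ\to Q_0$ by Pinsker's inequality, and~\eqref{eqn:local} gives
$\frac12\chi_2(\barQ\|Q_0)\le(1+o(1))\delta/n$. Substitute this
into~\eqref{eqn:chi}.
\end{IEEEproof}

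\subsection{Converse Proof of Theorem~\ref{thm:main}}\label{sec:converse}

Take a sequence of codes showing that $(L_1,L_2)$ is
$(\eps,\delta)$-achievable, and put $F_j:=(1-\eps_n)\log M_{jn}-\log2$. By
Fano's inequality, the independence of $W_1,W_2,S$, and data processing,
\[
F_1\le I(W_1;Y_1^n|W_2,S)\le I(X^n;Y_1^n|W_2,S)
\qquad\text{and}\qquad
F_2\le I(W_2;Y_2^n|S)\le I(W_2,S;Y_2^n).
\]
By Condition~\ref{cond}, Lemma~\ref{lem:block} applies with $(A,B)=(Y_1,Y_2)$
and $\theta=L_2^*/L_1^*$. Applying it to the distribution of $X^n$ given each
value of $(W_2,S)$ yields
\begin{equation}
\theta F_1+F_2\le I(X^n;Y_2^n|W_2,S)+I(W_2,S;Y_2^n)
=I(X^n;Y_2^n)\le(1+o(1))\,L_2^*\sqrt{n\delta}.
\label{eqn:charge}
\end{equation}
The equality is the chain rule for the Markov chain $(W_2,S)\to X^n\to Y_2^n$,
and the last inequality is Lemma~\ref{lem:budget}. Dividing by
$L_2^*\sqrt{n\delta}$ and letting $n\to\infty$, we find
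\[
(1-\eps)\left(\frac{L_1}{L_1^*}+\frac{L_2}{L_2^*}\right)\le1.
\]
This inequality passes to the closure $\calL_{\eps,\delta}$. Letting
$\eps\to0$ proves the converse.

\subsection{Achievability Proof of Theorem~\ref{thm:main}}\label{sec:direct}

We use the time-division scheme of~\cite{TanLee}. Fix $0<\beta<1$ and positive
numbers $\rho_j$ that sum to one. Give receiver $j$ its own segment of
$\lfloor\rho_jn\rfloor$ channel uses, and send $0$ at any remaining time. In
segment $j$, use the code from Theorem~\ref{thm:p2p} with $L=\beta L_j^*$,
covertness parameter $\rho_j\delta$, and an independent key.

The warden's observations in different segments are independent, so the total
divergence is at most $\sum_j\rho_j\delta=\delta$. The error probability
vanishes by the union bound, and
$\log M_{jn}\ge\beta L_j^*\sqrt{\lfloor\rho_jn\rfloor\rho_j\delta}$ for large
$n$. Hence the throughputs $L_j=\beta\rho_jL_j^*$ are
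$(\eps,\delta)$-achievable for every $\eps$. These points are dense in the
region~\eqref{eqn:region}, which completes the proof of
Theorem~\ref{thm:main}.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:many}}\label{sec:proof_many}

The argument of Section~\ref{sec:direct} applies unchanged to $N$ segments.
For the converse, define $F_j$ as before and let
$T_j:=(S,W_{j+1},\ldots,W_N)$ for $0\le j\le N$. Put $a_0:=0$ and
$a_j:=I(X^n;Y_j^n|T_j)/L_j^*$ for $j\ge1$. We have
\[
I(X^n;Y_j^n|T_{j-1})\ge L_j^*\,a_{j-1}.
\]
For $j=1$ this is trivial. For $j\ge2$ it follows from~\eqref{eqn:chain} and
Lemma~\ref{lem:block}, applied with $(A,B)=(Y_{j-1},Y_j)$ and
$\theta=L_j^*/L_{j-1}^*$ given each value of $T_{j-1}$. Fano's inequality and
the chain rule now give
\[
F_j\le I(W_j;Y_j^n|T_j)
=I(X^n;Y_j^n|T_j)-I(X^n;Y_j^n|T_{j-1})
\le L_j^*(a_j-a_{j-1}).
\]
After division by $L_j^*$, these bounds telescope. By Lemma~\ref{lem:budget},
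\[
\sum_{j=1}^N\frac{F_j}{L_j^*}\le a_N=\frac{I(X^n;Y_N^n|S)}{L_N^*}
\le\frac{I(X^n;Y_N^n)}{L_N^*}\le(1+o(1))\sqrt{n\delta}.
\]
Taking limits as in Section~\ref{sec:converse} finishes the
proof.\hfill\IEEEQED

\section{Conclusion and Future Work}\label{sec:concl}

The converse of Tan and Lee follows from two separate facts. Their ordering of
the receivers persists over blocks, and covertness limits what the weaker
receiver can learn. The first fact does not involve the warden, and the second
does not involve the other receiver.

Two questions remain. With three or more receivers, we do not know how far the
chain of inequalities~\eqref{eqn:chain} can be weakened. Also, our proof relies
on Fano's inequality, so it does not address the strong converse under the
maximum error probability, which was raised in~\cite{TanLee}.

\appendix[Proof of Theorem~\ref{thm:p2p}]

As in~\cite{WWZ}, the key selects a random codebook. The decoder is Shannon's
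threshold decoder~\cite{Shannon57}.

Let $\bp$ attain the maximum in~\eqref{eqn:Lstar}, put
$\chi:=\chi_2(\sum_kp_kQ_k\|Q_0)$, and fix $L'\in(L,L^*)$. For large $n$,
define
\[
\alpha_n:=\frac{L'}{L^*}\sqrt{\frac{2\delta}{n\chi}},
\qquad
P_X(k):=\frac{\lfloor n\alpha_np_k\rfloor}{n}=\alpha_n(p_k+o(1))
\quad\text{for }k\ge1,
\]
and place the remaining mass on $0$. Let $P_Y$ and $P_Z$ be the induced output
distributions, and let $M_n:=\lceil\exp(L\sqrt{n\delta})\rceil$. The key
consists of $nM_n$ independent uniform elements of $\{1,\ldots,n\}$. All values
of $P_X$ are multiples of $1/n$, so the key can be mapped to $M_n$ codewords
whose entries are exactly i.i.d.\ with distribution $P_X$.

{\em Covertness.} The warden's observation has distribution $P_Z^{\times n}$.
By~\eqref{eqn:local}, its divergence from $Q_0^{\times n}$ is
\[
nD(P_Z\|Q_0)=(1+o(1))\,\frac{n\alpha_n^2\chi}{2}
\longrightarrow\Big(\frac{L'}{L^*}\Big)^2\delta<\delta.
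\]

{\em Reliability.} Outputs outside the support of $V_0$ never occur, so discard
them. Then $P_Y(y)/V_0(y)=1+O(\alpha_n)$ for all $y$, and
$D(P_Y\|V_0)=O(\alpha_n^2)$ by~\eqref{eqn:local}. Define the score of a
codeword $x^n$ to be $\sum_i\log\big(V_{x_i}(Y_i)/P_Y(Y_i)\big)$. The decoder
outputs the first message whose codeword has score above
$\tau:=\frac12(L+L')\sqrt{n\delta}$, and outputs $1$ if there is none.

The score of the transmitted codeword is a sum of $n$ i.i.d.\ terms, and its
mean is
\[
n\sum_{k=1}^KP_X(k)\,d(k)-nD(P_Y\|V_0)=(1+o(1))\,L'\sqrt{n\delta}.
\]
Each term is $O(\alpha_n)$ when $X_i=0$. It is $O(1)$ when $X_i\ne0$, an event
of probability $O(\alpha_n)$. The variance of the score is therefore
$O(n\alpha_n)=O(\sqrt n)$. By Chebyshev's inequality, the score is at most
$\tau$ with probability $O(n^{-1/2})$.

Any other codeword is independent of $Y^n$, so the exponential of its score has
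mean one. By Markov's inequality, its score exceeds $\tau$ with probability at
most $e^{-\tau}$. Hence $\eps_n\le O(n^{-1/2})+M_ne^{-\tau}\to0$. For the
finitely many small $n$ not covered by this construction, use the code whose
only codeword is all zeros.\hfill\IEEEQED

\end{document}
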